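# SHARP LIMITS OF LOCAL $L^2$-ERROR ESTIMATORS IN CONTROL CONSTRAINED OPTIMAL CONTROL WITH PIECEWISE CONSTANT CONTROLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unilaterally control constrained Poisson problem on a convex polygon is discretized by piecewise linear states and piecewise constant controls. The control bound is assumed to have one sign and to stay away from zero. The sum of the $L^2$-errors in the state and the adjoint state and of the mesh-weighted control error is shown to be equivalent, up to data oscillations, to an $\ell^2$-sum of residuals plus an $\ell^1$-sum of computable mismatches in complementarity. This mixed form cannot be replaced by a single $\ell^r$-sum: on the unit square, with a constant bound, bisection meshes, and bounded data without oscillations, no $\ell^r$-sum of local indicators is both reliable and efficient. For constant bounds and reliable sums of squares, the best possible efficiency estimate is $\text{estimator}\lesssim\text{error}^{3/4}$, and it is attained. The sharp exponent becomes $5/6$ if the discrete adjoint state is uniformly Lipschitz and the elements cut by the discrete free boundary have bounded total diameter. For negative constant bounds, $3/4$ is also sharp when the control error is omitted.

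**Key words.** a posteriori error estimate, complementarity, control constraints, local error indicators, lower bounds

**AMS subject classifications.** 49M25, 65N15, 65N30, 65N50

## 1. Introduction.

Most a posteriori error estimators are assembled in the same way. An indicator is computed on each element from nearby information, and the squares of the indicators are added. Ideally the result bounds the error from above (reliability) and from below (efficiency). We ask how closely this ideal can be approached for the problem

$$
\text{(P)}\qquad
\begin{cases}
\text{minimize} & J(y,u):=\frac12\|y-z\|^2+\frac\alpha2\|u\|^2\quad\text{over } H_0^1(\Omega)\times L^2(\Omega)\\
\text{subject to} & -\Delta y=u+f,\qquad u\le b\ \text{ a.e. in }\Omega,
\end{cases}
$$

where $\alpha>0$ and $\|\cdot\|$ is the $L^2(\Omega)$-norm. Let $y^*,u^*,p^*$ be the optimal state, control, and adjoint state. We approximate $y^*,p^*$ by continuous piecewise linear functions and $u^*$ by piecewise constants.

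Hintermüller and Hoppe [4] showed that the error in $J$ contains a primal-dual weighted mismatch in complementarity. To make their estimate computable, they derived estimators for the two parts of

$$
e_h:=\|y^*-y_h^*\|+\|p^*-p_h^*\|;
$$

see [4, (A.10)–(A.11)]. These estimators contain $\|p_h^*-M_hp_h^*\|$, where $M_h$ takes elementwise means, and so are of first order in the mesh size. The error itself is of second order in the setting of Meyer and Rösch [8]. Thus, already on uniform meshes, the estimators are as large as the square root of the error.

The two-sided estimates in [2, 5, 6, 11] include $\|u^*-u_h^*\|$ in the error. For piecewise constant controls they are therefore of first order as well. A two-sided sum of squares of second order is known when the control is not discretized [3, Theorem 2.2]. We know of no counterpart for piecewise constant controls.

Besides $e_h$ we consider the second order quantity

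$$
E_h:=e_h+\|\mathsf h\,(u^*-u_h^*)\|,
$$

where $\mathsf h$ is the local mesh size. Without the control constraint, $E_h$ is equivalent, up to oscillations, to a local sum of squares $\rho_h$. With the constraint, for convex $\Omega$ and a bound of one sign away from zero, we prove that, again up to oscillations,

$$
E_h\simeq\rho_h+\sum_T m_T,\qquad
m_T=\min\Big\{\int_T(b-p_h^*/\alpha)^+,\ \int_T(b-p_h^*/\alpha)^-\Big\}. \tag{1.1}
$$

This holds on all shape regular meshes, with no assumption on the active set. The number $m_T$ is a computable version of the mismatch of [4] with its weight removed. All mismatches move the state in the same direction, which is why they add up in $\ell^1$.

We use (1.1) to determine what local estimators can achieve for constant $b\neq0$. On the unit square, every local sum of squares $\eta$ that bounds $e_h$ uniformly for bounded data satisfies $\eta\gtrsim N^{1/4}E_h$ along a sequence of problems and meshes with $N\to\infty$ elements. Moreover, $\eta\lesssim E_h^\theta$ forces $\theta\le3/4$, and an explicit estimator attains $3/4$. No other $\ell^r$-sum reaches $\theta=1$. For regular discrete free boundaries the sharp exponent for sums of squares is $5/6$.

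The closest negative result that we know is due to Li [7], who proved that local estimators for interface problems cannot be robust in the coefficient contrast. Our notion of locality is a variant of the one used there, and we also compare problems that look alike locally. Here, however, the operator and the parameters are fixed, and the loss occurs as the mesh is refined.

Section 2 contains (1.1) and the estimators that attain the two exponents. The lower bounds are proved in section 3. Section 4 treats the error $e_h$ alone for $b<0$, and a goal other than $J$. Two auxiliary lemmas are proved in the appendix.

**Notation.** We write $(\cdot,\cdot)$ for the $L^2(\Omega)$-inner product, $\|\cdot\|_{\omega}$ for the $L^2(\omega)$-norm, and $t^\pm=\max\{\pm t,0\}$. By $\mathbb T_h$ we denote a conforming, shape regular triangulation into closed triangles. We set $\mathsf h|_T=h_T=\operatorname{diam}T$ and $h=\max_Th_T$. The space $V_h\subset H_0^1(\Omega)$ consists of the continuous piecewise linear functions, $L_h$ consists of the piecewise constants, and $M_h$ is the $L^2$-projection onto $L_h$. Unless stated otherwise, the constants in $\lesssim$ and $\simeq$ depend only on $\Omega$, $\alpha$, the shape regularity, and the numbers $K,b_0$ in (2.1).

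## 2. Residual- and mismatch-based error estimates.

Let $\Omega\subset\mathbb R^2$ be a bounded convex polygon. We assume throughout that, for some $K,b_0>0$,

$$
\|f\|,\ \|z\|,\ \|b\|\le K,\qquad\text{and either } b\ge b_0\text{ a.e. or } b\le-b_0\text{ a.e.} \tag{2.1}
$$

Let $S$ be the inverse of the Dirichlet Laplacian $-\Delta$. It is self-adjoint, and $\|Sv\|_{H^2(\Omega)}\lesssim\|v\|$. Duality, the embedding $H^2(\Omega)\subset L^\infty(\Omega)$, and the elementwise Poincaré inequality give

$$
\|Sv\|\lesssim\|v\|_{L^1(\Omega)},\qquad \|S(v-M_hv)\|\lesssim\|\mathsf h(v-M_hv)\|\le\|\mathsf hv\|. \tag{2.2}
$$

The solution of (P) is characterized by

$$
y^*=S(f+u^*),\qquad p^*=S(z-y^*),\qquad u^*=\min\{b,p^*/\alpha\}. \tag{2.3}
$$

As in [4], let $f_h,z_h,b_h$ be the images of the data under $M_h$. The discrete solution is the unique $(y_h^*,p_h^*,u_h^*)\in V_h\times V_h\times L_h$ with

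$$
\begin{gathered}
(\nabla y_h^*,\nabla v)=(f_h+u_h^*,v),\qquad(\nabla p_h^*,\nabla v)=(z_h-y_h^*,v)\qquad\forall v\in V_h,\\
u_h^*=\min\{b_h,M_hp_h^*/\alpha\}.
\end{gathered} \tag{2.4}
$$

The data oscillations are $\operatorname{osc}_h^2:=\|\mathsf h(f-f_h)\|^2+\|\mathsf h(z-z_h)\|^2$. Comparing the optimal values with those of the controls $b$ and $b_h$ shows that both solutions are bounded in $L^2(\Omega)$. In particular, $E_h+\operatorname{osc}_h\lesssim1$ and $\|p^*\|_{H^2(\Omega)}\lesssim1$.

We introduce the slack $q_h$, the postprocessed control $\tilde u_h$ of [8], and the defect $d_h$:

$$
q_h:=b-p_h^*/\alpha,\qquad \tilde u_h:=\min\{b,p_h^*/\alpha\}=b-q_h^+,\qquad d_h:=\tilde u_h-u_h^*.
$$

For $q\in L^1(T)$ put $m_T(q):=\min\{\int_Tq^+,\int_Tq^-\}=\int_Tq^+-(\int_Tq)^+$. Then

$$
|m_T(q)-m_T(q')|\le\|q-q'\|_{L^1(T)}. \tag{2.5}
$$

The *mismatch* is $m_T:=m_T(q_h)$, and we set $\mu_h:=\sum_Tm_T$. We call $T$ *cut* if $m_T>0$. Since $u_h^*=b_h-(M_hq_h)^+$, we have the basic sign property

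$$
\int_Td_h=-m_T\le0\qquad\forall T\in\mathbb T_h. \tag{2.6}
$$

For a piecewise affine, possibly discontinuous $g$ and for $w_h\in V_h$, let

$$
R(g,w_h)^2:=\sum_T\Big(h_T^4\|g\|_T^2+h_T^3\big\|[\partial_nw_h]\big\|^2_{\partial T\cap\Omega}\Big),
$$

where $[\partial_nw_h]$ is the jump of the normal derivative. The residuals are

$$
\rho_y:=R(f_h+u_h^*,y_h^*),\qquad\rho_p:=R(z_h-y_h^*,p_h^*),\qquad\rho_u:=\|\mathsf hd_h\|,
$$

and $\rho_h^2:=\rho_y^2+\rho_p^2+\rho_u^2$.

Part (a) of the next lemma is the standard $L^2$-estimate on convex domains [12, Proposition 3.8]. Part (b) is a variant of the standard converse and is proved in Appendix A.

**LEMMA 2.1.** *Let $g$ be piecewise affine and $w_h\in V_h$.*

(a) *If $w_h$ is the Galerkin approximation of $Sg$, then $\|Sg-w_h\|\lesssim R(g,w_h)$.*

(b) *For every $v\in L^2(\Omega)$, we have $R(g,w_h)^2\lesssim\|S(g+v)-w_h\|^2+\sum_Th_T^2\|v\|_{L^1(T)}^2$.*

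Set $r_y:=S(f_h+\tilde u_h)-y_h^*$ and $r_p:=S(z_h-y_h^*)-p_h^*$. Lemma 2.1 yields

$$
\|r_p\|\simeq\rho_p,\qquad\|r_y-Sd_h\|\lesssim\rho_y,\qquad\rho_y^2\lesssim\|r_y\|^2+\sum_Th_T^2\|d_h\|_{L^1(T)}^2. \tag{2.7}
$$

Next we compare $e_h$ with $r_y$ and $r_p$ by the usual monotonicity argument; cf. [3, 6]. From (2.3),

$$
\begin{aligned}
y^*-y_h^*&=S(u^*-\tilde u_h)+r_y+S(f-f_h),\\
p^*-p_h^*&=-S(y^*-y_h^*)+r_p+S(z-z_h).
\end{aligned} \tag{2.8}
$$

The map $t\mapsto\min\{b,t\}$ is nondecreasing and $1$-Lipschitz. Hence $\alpha|u^*-\tilde u_h|\le|p^*-p_h^*|$ pointwise, and

$$
\begin{aligned}
\alpha\|u^*-\tilde u_h\|^2&\le(p^*-p_h^*,u^*-\tilde u_h)\\
&\le-\|S(u^*-\tilde u_h)\|^2+C\big(\|r_y\|+\|r_p\|+\operatorname{osc}_h\big)\|u^*-\tilde u_h\|.
\end{aligned}
$$

Inserting these two bounds for $u^*-\tilde u_h$ into (2.8), we obtain

$$
\|r_y\|+\|r_p\|\lesssim e_h+\operatorname{osc}_h,\qquad e_h\lesssim\|r_y\|+\|r_p\|+\operatorname{osc}_h. \tag{2.9}
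$$

**THEOREM 2.2.** *Let $\Omega$ be a convex polygon and let* (2.1) *hold. Then*

$$
E_h\lesssim\rho_h+\mu_h+\operatorname{osc}_h,\qquad\rho_h+\mu_h\lesssim E_h+\operatorname{osc}_h. \tag{2.10}
$$

*Moreover,*

$$
\mu_h\lesssim e_h+\rho_h+\operatorname{osc}_h. \tag{2.11}
$$

*Proof.* By (2.6), $\|M_hd_h\|_{L^1(\Omega)}=\mu_h$, so (2.2) gives $\|Sd_h\|\lesssim\mu_h+\rho_u$. With (2.7) and (2.9) this shows $e_h\lesssim\rho_h+\mu_h+\operatorname{osc}_h$. Further,

$$
\big|\,\|\mathsf h(u^*-u_h^*)\|-\rho_u\big|\le\|\mathsf h(u^*-\tilde u_h)\|\lesssim e_h.
$$

This proves the first estimate in (2.10), and also $\rho_u\lesssim E_h$. From (2.7) and (2.9) we get $\rho_y+\rho_p\lesssim e_h+\rho_u+\operatorname{osc}_h$. It remains to prove (2.11).

The function $p^*$ is bounded in $H^2(\Omega)\subset C^{0,1/2}(\bar\Omega)$ and vanishes on $\partial\Omega$. Hence there is $s\gtrsim1$ such that $|p^*|\le\alpha b_0$ in the strip $\{\operatorname{dist}(\cdot,\partial\Omega)<s\}$. If $T$ lies in this strip, then $m_T(b-p^*/\alpha)=0$. By (2.5), these elements together contribute at most $\alpha^{-1}\|p^*-p_h^*\|_{L^1(\Omega)}\lesssim e_h$ to $\mu_h$.

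Fix $\psi\in C_c^\infty(\Omega)$ with $\psi\ge0$ and $\psi=1$ where $\operatorname{dist}(\cdot,\partial\Omega)\ge s/2$. Every remaining element $T$ contains a point $x_0$ at distance at least $s$ from $\partial\Omega$. The distance function is concave, so $\psi=1$ on $\frac12(x_0+T)\subset T$, and thus $M_h\psi|_T\ge1/4$. Finally, by (2.6),

$$
\sum_Tm_T\,M_h\psi|_T=-(d_h,M_h\psi)=(Sd_h,\Delta\psi)+(d_h,\psi-M_h\psi)\lesssim\|Sd_h\|+\rho_u,
$$

and $\|Sd_h\|\lesssim e_h+\rho_y+\operatorname{osc}_h$ by (2.7) and (2.9). ∎

We add two comments.

(i) Without the constraint, $d_h=(p_h^*-M_hp_h^*)/\alpha$ has vanishing means, and the same proof gives (2.10) without $\mu_h$. The obstruction for sums of squares found in section 3 is therefore caused by the constraint.

(ii) For constant $b$, the mismatch in [4, (2.22)] is $\frac12[(u_h^*-b,\lambda^*)+(b-u^*,\lambda_h^*)]$, where $\lambda^*=p^*-\alpha u^*$ and $\lambda_h^*=\alpha(M_hq_h)^-$. If $u^*$ and $\lambda^*$ are replaced by their postprocessed approximations $b-q_h^+$ and $\alpha q_h^-$, it becomes

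$$
-\frac\alpha2\sum_T(M_hq_h)|_T\;m_T.
$$

On cut elements, $|M_hq_h|\le h_T|\nabla q_h|$. So the mismatch enters the error in $J$ with a small weight, and it enters $E_h$ with none.

**From now on $b\ne0$ is constant.** Then

$$
d_h=(M_hq_h)^+-q_h^+,\qquad|d_h|\le h_T|\nabla q_h|\ \text{ on }T. \tag{2.12}
$$

To convert $\mu_h$ into a sum of squares we need a summability property of mismatches. It rests on the fact, due to Savaré [10], that truncation preserves the bounded variation of the gradient. A complete proof is given in Appendix A.

**LEMMA 2.3.** *Every $q\in H^2(\Omega)$ satisfies $\sum_Th_T^{-2}m_T(q)\lesssim\|q\|_{H^2(\Omega)}$.*

We call the discrete solution *$L$-regular* if $|\nabla p_h^*|\le L$ and $\sum_{T\text{ cut}}h_T\le L$. On quasi-uniform meshes the second condition says that the cut elements have total area $O(h)$. It is a discrete analogue of the assumption in [8].

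**THEOREM 2.4.** *Let the assumptions of Theorem* 2.2 *hold, with $b$ constant.*

(i) *With $w_T:=h_T^2+h_T^{-2}m_T$, the estimator $\eta^2:=\rho_h^2+\operatorname{osc}_h^2+\sum_Tm_T^2/w_T$ satisfies*

$$
E_h\lesssim\eta\lesssim(E_h+\operatorname{osc}_h)^{3/4}.
$$

(ii) *For $L$-regular discrete solutions, the choice $w_T:=h_T$ gives $E_h\lesssim\eta\lesssim(E_h+\operatorname{osc}_h)^{5/6}$, with constants that also depend on $L$.*

*Proof.* (i) Let $\hat q:=b-S(z_h-y_h^*)/\alpha$. Then $\|\hat q\|_{H^2(\Omega)}\lesssim1$ and $\|\hat q-q_h\|\lesssim\rho_p$. The elements with $m_T\le2\|\hat q-q_h\|_{L^1(T)}$ therefore contribute at most $C\rho_p$ to $\mu_h$.

On the set $\mathbb T'$ of all other elements, (2.5) gives $m_T\le2m_T(\hat q)$. Hence $\sum_{T\in\mathbb T'}w_T\lesssim1$ by Lemma 2.3. The Cauchy–Schwarz inequality yields

$$
\mu_h\lesssim\rho_p+\Big(\sum_Tm_T^2/w_T\Big)^{1/2}. \tag{2.13}
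$$

Conversely, $w_T\ge2m_T^{1/2}$ implies

$$
\sum_Tm_T^2/w_T\le\sum_Tm_T^{3/2}\le\mu_h^{3/2}. \tag{2.14}
$$

Both claims now follow from (2.10) and $E_h+\operatorname{osc}_h\lesssim1$.

(ii) The Cauchy–Schwarz inequality gives $\mu_h^2\le L\sum_Tm_T^2/h_T$. By (2.6) and (2.12), $m_T\lesssim h_T^3$. Hence $\sum_Tm_T^2/h_T\lesssim\sum_Tm_T^{5/3}\le\mu_h^{5/3}$, and we conclude as before. ∎

Unlike the estimators of [4, Appendix A], both $\rho_h+\mu_h$ and the estimator in (i) are $O(h^2+\operatorname{osc}_h)$. Indeed, $\rho_y+\rho_p\lesssim h^2$ by Lemma 2.1(b) with $v=0$ and the Aubin–Nitsche estimate, and $\rho_u\lesssim h^2$ by (2.12). Lemma 2.3 for $\hat q$ and (2.5) give $\mu_h\lesssim h^2$. Finally, $\sum_Tm_T^2/w_T\le h^2\mu_h$.

## 3. Limits of local estimators.

In this section $\Omega=(0,1)^2$, and $\alpha>0$, $b\neq0$, and $K\ge|b|$ are fixed. An *instance* is a triple $(\mathbb T_h,f,z)$ of the following kind. The conforming mesh $\mathbb T_h$ arises by longest edge bisections from the four triangles cut out by the diagonals of $\Omega$. The data $f,z$ belong to $L_h$ and satisfy $|f|,|z|\le K$. Thus all elements are right isosceles triangles, and $\operatorname{osc}_h=0$.

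Fix $k\ge0$ and $1\le r\le\infty$, and let $U_T:=\{x:\operatorname{dist}(x,T)\le kh\}$. A *local $\ell^r$-estimator* has the form

$$
\eta=\big\|(\eta_T)_{T\in\mathbb T_h}\big\|_{\ell^r}.
$$

Here $\eta_T\ge0$ is an arbitrary function of $T$, of $h$, of the elements meeting $U_T$, and of the restrictions of $f,z,y_h^*,p_h^*,u_h^*$ to these elements. No continuity or computability is required. The definition covers residuals, averaging, and local solves on any fixed number of element layers. The estimators of Theorem 2.4 are local with $k=0$ and $r=2$.

**THEOREM 3.1.** *There are $K_0,L_0$, depending only on $\alpha$ and $b$, such that the following holds for $K\ge K_0$, every local $\ell^r$-estimator $\eta$, and all $C,\theta>0$.*

(i) *If $e_h\le C\eta$ and $\eta\le CE_h^\theta$ for all instances, then*

$$
\theta\le\min\Big\{\frac12+\frac1{2r},\ \frac32-\frac1r\Big\}\le\frac56 .
$$

*In particular, $\theta\le3/4$ for $r=2$.*

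(ii) *If $e_h\le C\eta$ and $\eta\le C(E_h+\|\mathsf h^2\|)^\theta$ for all instances with an $L_0$-regular discrete solution, then $\theta\le\frac23+\frac1{3r}$. In particular, $\theta\le5/6$ for $r=2$.*

(iii) *If $r=2$ and $e_h\le C\eta$ for all instances, then there are $c>0$ and instances with $N\to\infty$ elements for which $\eta\ge cN^{1/4}E_h>0$.*

Hence both exponents in Theorem 2.4 are optimal. Reliability is assumed only for the smaller error $e_h$, and efficiency only with respect to the larger error $E_h$. Allowing the data to vary is necessary for such a statement, since for one fixed problem the indicators could store the exact solution.

For the proof we construct many meshes that share the same discrete state and adjoint state. Each mesh is coarse on some of $n$ separated blocks and fine elsewhere. The errors caused by the blocks add up, while a local indicator sees at most one block. Constants below may also depend on $k$.

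### 3.1. Meshes and data.

Let $H$ be a sufficiently small power of $1/2$. Let $Q_1,\dots,Q_n\subset[\frac38,\frac58]^2$ be closed dyadic squares of side $H$ with mutual distances greater than $(2k+6)H$. We call them *blocks*. Let $c_j=(c_{j,1},c_{j,2})$ be the center of $Q_j$, and let $tQ_j$ be the concentric square of side $tH$.

Suppose that $P$ is a smooth function, supported in a fixed compact subset of $\Omega$, whose $C^2$-norm is bounded in terms of $\alpha$ and $b$. Suppose also that

$$
b-P(x)/\alpha=\sigma\,(x_2-c_{j,2}-H/8)\qquad\text{on }2Q_j,\quad j=1,\dots,n, \tag{3.1}
$$

where $0<|\sigma|\lesssim1$. Two choices of $P$ are given in section 3.2. Put $\varepsilon:=|\sigma|H^3$, and let $\delta$ be the power of $1/2$ with $\delta^2\le\varepsilon<4\delta^2$. Then $\delta/H\to0$ as $H\to0$.

*The meshes.* Let $\mathcal J\subset\{1,\dots,n\}$. Outside the blocks $Q_j$, $j\in\mathcal J$, we use the dyadic squares of side $\delta$. For $j\in\mathcal J$ we start from $Q_j$ and repeatedly quarter every square that touches $\partial Q_j$ and has side larger than $\delta$. This leaves four central squares of side $H/4$, surrounded by rings of squares of sides $H/8,H/16,\dots,\delta,\delta$. The sides of neighboring squares differ by a factor of at most two.

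Join the center of each square to its corners, and to the midpoint of each side along which it has two smaller neighbors. The resulting mesh $\mathbb T^{\mathcal J}$ is conforming. It arises by longest edge bisection, because two rounds of bisection turn the four diagonal triangles of a square into those of its quarters. The uniform mesh $\mathbb T^\emptyset$ refines every $\mathbb T^{\mathcal J}$, and $h=H/4$ whenever $\mathcal J\ne\emptyset$.

*The data.* Let $(Av)(x)$ be the average of the four values $v(x_1\pm\delta/2,x_2\pm\delta/2)$. Define a continuous piecewise linear function $p_\delta$ on $\mathbb T^\emptyset$ by the nodal values

$$
p_\delta=AP\ \text{ at the corners},\qquad p_\delta=\tfrac13(P+2A^2P)\ \text{ at the centers}
$$

of the $\delta$-squares. It vanishes on $\partial\Omega$. On each $\delta$-square let $z$ be the value of $Z:=4\delta^{-2}(P-A^2P)$ at its center. Taylor's formula and the standard interpolation estimates give

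$$
|z|\lesssim1,\qquad|p_\delta-P|+\delta|\nabla(p_\delta-P)|\lesssim\delta^2. \tag{3.2}
$$

Since $A$ reproduces affine functions, $p_\delta=P$ and $z=0$ on each $\frac32Q_j$. Consequently $p_\delta\in V_h$ and $z\in L_h$ for every mesh $\mathbb T^{\mathcal J}$. On this mesh we put

$$
f^{\mathcal J}:=-\min\{b,M_hp_\delta/\alpha\},\qquad I_{\mathcal J}:=(\mathbb T^{\mathcal J},f^{\mathcal J},z).
$$

The data are bounded in terms of $\alpha$ and $b$, so $I_{\mathcal J}$ is an instance if $K_0$ is large enough.

**LEMMA 3.2.** *The discrete solution of $I_{\mathcal J}$ is $y_h^*=0$, $p_h^*=p_\delta$, $u_h^*=-f^{\mathcal J}$. For $\mathcal J\neq\emptyset$,*

$$
\rho_h\lesssim|\mathcal J|^{1/2}\varepsilon,\qquad\mu_h\simeq|\mathcal J|\,\varepsilon. \tag{3.3}
$$

*Proof.* In (2.4) only the adjoint equation needs to be checked. Since the spaces are nested, it suffices to do so on $\mathbb T^\emptyset$.

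Let $\phi_x$ be the hat function of an interior node $x$. By the cotangent formula, the half-diagonals of the squares have stiffness weight one and their sides have weight zero. Thus $(\nabla p_\delta,\nabla\phi_x)=4(p_\delta-Ap_\delta)(x)$. Each triangle has area $\delta^2/4$. At a center, which belongs to four triangles,

$$
(z,\phi_x)=\tfrac13\delta^2Z(x)=\tfrac43(P-A^2P)(x)=4(p_\delta-Ap_\delta)(x).
$$

At a corner, which belongs to two triangles in each of four squares,

$$
(z,\phi_x)=\tfrac23\delta^2AZ(x)=\tfrac83(AP-A^3P)(x)=4(p_\delta-Ap_\delta)(x).
$$

This proves the first assertion.

Clearly $\rho_y=0$. The adjoint residuals vanish on the blocks. Elsewhere $h_T=\delta$, and the jumps of $\nabla p_\delta$ are $O(\delta)$ by (3.2). Hence $\rho_p\lesssim\delta^2\le\varepsilon$. By (2.12), each block $Q_j$ with $j\in\mathcal J$ contributes at most $C\sigma^2H^6=C\varepsilon^2$ to $\rho_u^2$, and all other elements together contribute $O(\delta^4)$. This gives the bound for $\rho_h$.

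In a block $Q_j$ with $j\in\mathcal J$, the function $q_h$ is given by (3.1). Its zero line is a grid line for all squares of side at most $H/8$, so it can only cut triangles of the two upper central squares. Each cut triangle has $m_T\lesssim\varepsilon$. The two triangles at the common side of these squares are symmetric about the zero line, and for each of them

$$
m_T=|\sigma|\,\frac{(H/8)^3}{6}=\frac{\varepsilon}{3072}.
$$

The elements outside these blocks have diameter $\delta$. By (2.5), (3.2), and Lemma 2.3 for $q=b-P/\alpha$, their mismatches sum to $O(\delta^2)=O(\varepsilon)$. ∎

### 3.2. Proof of Theorem 3.1.

Write $I_j:=I_{\{j\}}$ and $I_{\rm all}:=I_{\{1,\dots,n\}}$. For large $n$, (3.3), (2.10), and (2.11) give

$$
E_h(I_j)\simeq\varepsilon,\qquad e_h(I_{\rm all})\ge c_1n\varepsilon-c_2n^{1/2}\varepsilon\gtrsim n\varepsilon. \tag{3.4}
$$

Let $T$ be an element of $I_{\rm all}$. The set $U_T$ meets at most one block $Q_j$; if it meets none, take $j=1$. The instances $I_{\rm all}$ and $I_j$ have the same $h$. By Lemma 3.2, their meshes, data, and discrete solutions differ only inside the other blocks. Hence $\eta_T(I_{\rm all})=\eta_T(I_j)$. Taking $\ell^r$-norms and using reliability, we find

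$$
n\varepsilon\lesssim\eta(I_{\rm all})\le n^{1/r}\max_j\eta(I_j). \tag{3.5}
$$

Here and below, the constants also depend on $C$.

Fix $\chi\in C_c^\infty(0,1)$ such that $0\le\chi\le1$, $\chi=1$ on $[\frac14,\frac34]$, and $\chi'\neq0$ wherever $0<\chi<1$.

*Example 1 (nearly degenerate complementarity).* Take $n\simeq H^{-2}$ blocks on a square lattice. Fix $\zeta\in C_c^\infty((-2,2)^2)$ with $\zeta(\xi)=\xi_2-\frac18$ on $[-1,1]^2$, and set

$$
P(x):=\alpha b\,\chi(x_1)\chi(x_2)-\alpha H^2\sum_j\zeta\big((x-c_j)/H\big).
$$

The summands have disjoint supports, so $P$ is bounded in $C^2$ independently of $H$ and $k$. Condition (3.1) holds with $\sigma=H$, and $\varepsilon=H^4$. Under the assumptions of (i), (3.4) and (3.5) give

$$
H^2\lesssim H^{-2/r}H^{4\theta}.
$$

Letting $H\to0$ proves $\theta\le\frac12+\frac1{2r}$.

For $r=2$, reliability alone gives an index $j$ with $\eta(I_j)\gtrsim n^{1/2}E_h(I_j)$. The mesh of $I_j$ has $N\simeq\delta^{-2}\simeq H^{-4}$ elements, so $n^{1/2}\simeq N^{1/4}$. This proves (iii).

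*Example 2 (regular free boundary).* Take $n\simeq H^{-1}$ blocks in one row, with $c_{j,2}=\frac12+\frac H2$. Fix $\gamma\in C_c^\infty(0,1)$ such that $\gamma(t)=t+\frac12$ near $t=\frac12$ and $\gamma'\ne0$ wherever $\gamma=1$. Set

$$
P(x):=\alpha b\,\chi(x_1)\,\gamma(x_2-5H/8).
$$

Then (3.1) holds with $\sigma=-b$, and $\varepsilon\simeq H^3$.

We check that the discrete solutions are $L_0$-regular. By (3.2), $|\nabla p_\delta|\lesssim1$. Each coarse block contains boundedly many cut elements, and $nH\le1$. On any other cut element, $h_T=\delta$ and $|P-\alpha b|\lesssim\delta$.

Now $P$ is a translate of a fixed function with compact support, and $\alpha b\neq0$ is a regular value of it. Indeed, at a point with $P=\alpha b$ we have $\partial_1P\ne0$ if $\chi(x_1)<1$, and $\partial_2P\neq0$ otherwise. The cut elements outside the coarse blocks thus lie in a set of area $O(\delta)$, and their diameters sum to $O(1)$. All these bounds depend only on $\alpha$ and $b$, which fixes $L_0$.

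For $I_j$ we also have $\|\mathsf h^2\|\lesssim H^3+\delta^2\lesssim\varepsilon$. Under the assumptions of (ii), (3.4) and (3.5) therefore give $H^2\lesssim H^{-1/r}H^{3\theta}$. This proves (ii).

*Example 3 (no mismatch).* It remains to show $\theta\le\frac32-\frac1r$ in (i), and we may assume $r<\infty$. We use loads that the finite element space cannot see, a device found in [7, 9].

Take the blocks of Example 1, but use the uniform mesh of all dyadic $H$-squares cut by their diagonals. Let $g_j$ equal $1$ on the upper and lower triangles of $Q_j$, $-1$ on the other two, and $0$ elsewhere. Then $g_j$ is orthogonal to every hat function. Let $I'_{\mathcal J}$ be the instance with

$$
z=0,\qquad f=-\min\{b,0\}+\sum_{j\in\mathcal J}g_j.
$$

Its discrete solution is $y_h^*=p_h^*=0$, $u_h^*=\min\{b,0\}$. Hence $d_h=0$, $\mu_h=0$, and $\rho_h=\rho_y=|\mathcal J|^{1/2}H^3$. By (2.7), (2.9), and (2.10),

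$$
e_h\simeq E_h\simeq|\mathcal J|^{1/2}H^3.
$$

Efficiency forces all indicators of $I'_\emptyset$ to vanish. By locality, $\eta_T(I'_j)=0$ unless $U_T$ meets $Q_j$, in which case $\eta_T(I'_j)=\eta_T(I'_{\rm all})$. Therefore

$$
nH^{3r}\lesssim\sum_j\eta(I'_j)^r\le\eta(I'_{\rm all})^r\lesssim(n^{1/2}H^3)^{\theta r}.
$$

With $n\simeq H^{-2}$ this reads $H^{3-2/r}\lesssim H^{2\theta}$, which gives the claim. The minimum in (i) is largest at $r=3/2$, where it equals $5/6$. ∎

*Remark.* Mild grading, as used for $L^2$-adaptivity in [1, 3], does not remove the obstruction. Let $G$ be a power of two. In section 3.1, quarter every square of side $s>\delta$ whose distance to $\partial Q_j$ is less than $Gs$, and place the zero line at height $H/(8G)$ above $c_j$. The central squares now have side $H/(4G)$, and the proof goes through with constants, including $L_0$, that depend on $G$. The local mesh size is comparable, with absolute constants, to the maximum of $\delta$ and $G^{-1}$ times the distance to the complement of the coarse blocks. This function has Lipschitz constant $1/G$.

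## 4. Extensions.

We consider two weaker measures of the error: the quantity $e_h$ alone, and a single linear goal.

### 4.1. The errors in the state and the adjoint state alone.

Since $e_h\le E_h$, Theorem 3.1(i) also limits the efficiency with respect to $e_h$. For negative bounds the exponent $3/4$ is still attained. Let $\mathcal I_h^*:=\{M_hq_h>0\}$ be the discrete inactive set.

**THEOREM 4.1.** *Let the assumptions of Theorem* 2.2 *hold with a constant $b<0$. Let $\eta$ be the estimator of Theorem* 2.4(i) *with $\rho_u$ replaced by $\|\mathsf hd_h\|_{\mathcal I_h^*}$. Then*

$$
e_h\lesssim\eta\lesssim(e_h+\operatorname{osc}_h)^{3/4}.
$$

*Proof.* On active elements $d_h=-q_h^+$, so $\|d_h\|_{L^1(T)}=m_T$ there. Hence (2.2) gives $\|Sd_h\|\lesssim\mu_h+\|\mathsf hd_h\|_{\mathcal I_h^*}$. Reliability follows from (2.7), (2.9), and (2.13).

Put $D:=e_h+\operatorname{osc}_h\lesssim1$. By (2.4), $(y_h^*,z_h-y_h^*)=(f_h+u_h^*,p_h^*)$. Together with (2.9), this gives

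$$
(d_h,p_h^*)=(r_y,z_h-y_h^*)-(f_h+\tilde u_h,r_p)\lesssim D.
$$

On the other hand, $p_h^*=\alpha(b-q_h)$, (2.6), and (2.12) yield

$$
\begin{aligned}
\alpha^{-1}(d_h,p_h^*)&=|b|\mu_h+\|q_h^+\|^2-\|(M_hq_h)^+\|^2\\
&=|b|\mu_h+\|d_h\|^2+2\sum_T(M_hq_h)^+|_T\,m_T.
\end{aligned}
$$

Thus $\mu_h+\|d_h\|^2\lesssim D$.

Let $T$ be inactive with $\nabla q_h\ne0$, let $x_T$ be its centroid, and put $\xi:=\nabla q_h/|\nabla q_h|$. On $\{x\in T:(x-x_T)\cdot\xi>0\}$ we have $q_h>0$, and hence $\tilde u_h=b-q_h$. This set contains a disc of radius $\simeq h_T$. Let $\beta$ be a scaled smooth bump supported in that disc, with $\int\beta=h_T^2$ and $\|\Delta\partial_\xi\beta\|\lesssim h_T^{-2}$. As $f_h$ is constant on $T$,

$$
h_T^2|\nabla q_h|=(f_h+\tilde u_h,\partial_\xi\beta)=-(r_y,\Delta\partial_\xi\beta)\lesssim h_T^{-2}\|r_y\|_T.
$$

With (2.12) we obtain $\|\mathsf h^2d_h\|_{\mathcal I_h^*}\lesssim\|r_y\|\lesssim D$. It follows that

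$$
\|\mathsf hd_h\|^2_{\mathcal I_h^*}\le\|d_h\|\,\|\mathsf h^2d_h\|_{\mathcal I_h^*}\lesssim D^{3/2}.
$$

Finally, (2.7) gives $\rho_y+\rho_p\lesssim D+\|\mathsf h^2d_h\|_{\mathcal I_h^*}+\mu_h\lesssim D$, and (2.14) bounds the remaining part of $\eta^2$ by $CD^{3/2}$. ∎

For $b>0$ we have proved that $3/4$ is attained with respect to $E_h$. Whether it is also attained with respect to $e_h$ alone is left open.

### 4.2. A goal other than the objective.

The small weight in comment (ii) after Theorem 2.2 is tied to the goal $J$. Let $\varphi>0$ be the $L^2$-normalized first Dirichlet eigenfunction of $-\Delta$, with eigenvalue $\Lambda$, and consider the goal $(y,\varphi)$.

**PROPOSITION 4.2.** *Let the assumptions of Theorem* 2.2 *hold, and let $\kappa:=(\alpha\Lambda^2)^{-1}<1/2$. Then*

$$
(y_h^*-y^*,\varphi)\ge\frac{1-2\kappa}{(1-\kappa)\Lambda}\sum_Tm_T\,M_h\varphi|_T-C(\rho_h+\operatorname{osc}_h).
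$$

*Proof.* Write $|v|_\varphi:=(|v|,\varphi)$. The maximum principle gives $|Sv|_\varphi\le\Lambda^{-1}|v|_\varphi$. Put $g:=-M_hd_h\ge0$ and

$$
X:=|Sg|_\varphi=\Lambda^{-1}\sum_Tm_T\,M_h\varphi|_T,\qquad w:=y^*-y_h^*+Sg.
$$

By (2.2) and (2.7), $\|r_y+Sg\|+\|r_p\|\lesssim\rho_h$. Both equations in (2.8) and the bound $\alpha|u^*-\tilde u_h|\le|p^*-p_h^*|$ now give

$$
|w|_\varphi\le\kappa|y^*-y_h^*|_\varphi+C(\rho_h+\operatorname{osc}_h)\le\kappa(X+|w|_\varphi)+C(\rho_h+\operatorname{osc}_h).
$$

Solve for $|w|_\varphi$ and use $(y_h^*-y^*,\varphi)\ge X-|w|_\varphi$. ∎

On the unit square the condition reads $\alpha>1/(2\pi^4)$, which includes the values $0.01$ and $0.1$ used in [4]. Since $\varphi\gtrsim1$ on the blocks, the instances $I_{\rm all}$ of Examples 1 and 2 then satisfy $(y_h^*-y^*,\varphi)\gtrsim n\varepsilon$. This is all that (3.5) requires. For such $\alpha$, the restrictions $\theta\le3/4$ and $\theta\le5/6$ on sums of squares thus remain valid if $\eta$ is only required to bound the error in this one goal.

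## Appendix A. Proofs of the auxiliary lemmas.

*Proof of Lemma* 2.1(b). Let $w:=S(g+v)-w_h$. For $\phi\in H_0^2(\Omega)$, integration by parts gives

$$
-(w,\Delta\phi)=(g+v,\phi)-\sum_F\int_F[\partial_nw_h]\,\phi,
$$

where $F$ runs over the interior edges.

First take $\phi=g\beta_T^2$, where $\beta_T$ is the product of the barycentric coordinates on $T$, extended by zero. By scaling, $(g,\phi)\gtrsim\|g\|_T^2$, $\|\Delta\phi\|\lesssim h_T^{-2}\|g\|_T$, and $|\phi|\lesssim h_T^{-1}\|g\|_T$. Hence

$$
h_T^2\|g\|_T\lesssim\|w\|_T+h_T\|v\|_{L^1(T)}.
$$

Next let $F$ be an interior edge of $T$, and let $\omega_F$ be the union of the two adjacent elements. Take a smooth bump $0\le\phi\le1$ supported in the interior of $\omega_F$, with $\int_F\phi\gtrsim h_T$ and $\|\Delta\phi\|\lesssim h_T^{-1}$. The jump is constant on $F$, so

$$
h_T^{3/2}\big\|[\partial_nw_h]\big\|_F\lesssim\|w\|_{\omega_F}+h_T^2\|g\|_{\omega_F}+h_T\|v\|_{L^1(\omega_F)}.
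$$

Squaring and summing proves the claim. ∎

*Proof of Lemma* 2.3. For $\tau>0$ let $\Phi(t):=\frac12(t+\sqrt{t^2+\tau^2})$ and $v_\pm:=\Phi(\pm q)$. Then

$$
v_\pm\ge q^\pm,\qquad v_+-v_-=q,\qquad\min\{v_+,v_-\}\le\tau/2.
$$

We have $0\le\Phi'\le1$, $\Phi''\ge0$, and $D^2v_+=\Phi'(q)D^2q+\Phi''(q)\nabla q\otimes\nabla q$. By Green's formula and the trace theorem,

$$
\int_\Omega\Phi''(q)|\nabla q|^2=\int_{\partial\Omega}\Phi'(q)\,\partial_nq-\int_\Omega\Phi'(q)\,\Delta q\lesssim\|q\|_{H^2(\Omega)}.
$$

Thus the numbers $B_T:=\|D^2v_+\|_{L^1(T)}+\|D^2v_-\|_{L^1(T)}$ satisfy $\sum_TB_T\lesssim\|q\|_{H^2(\Omega)}$, uniformly in $\tau$. The Bramble–Hilbert lemma provides affine functions $\ell_\pm$ on $T$ with $\|v_\pm-\ell_\pm\|_{L^1(T)}\lesssim h_T^2B_T$.

Any two affine functions satisfy

$$
\min\big\{\|\ell_+\|_{L^1(T)},\|\ell_-\|_{L^1(T)}\big\}\lesssim\int_T\min\{|\ell_+|,|\ell_-|\}. \tag{A.1}
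$$

To see this, pass to the reference triangle. By homogeneity, and by scaling down the function with the larger norm, we may assume that both norms equal one. On this compact set of pairs the right-hand side is continuous. It is also positive, since a nonzero affine function vanishes only on a null set.

From (A.1) and the triangle inequality,

$$
m_T(q)\le\min_\pm\|v_\pm\|_{L^1(T)}\lesssim h_T^2B_T+\int_T\min\{v_+,v_-\}\le h_T^2B_T+\tau|T|.
$$

Divide by $h_T^2$, sum over $T$, and let $\tau\to0$. ∎
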